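\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Sort}{\mathrm{Sort}}

\title{Exact models of nearly minimal size for heterogeneous storage fleets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Scheduling $N$ storage devices over $T$ time slots ordinarily takes one variable per device and slot. Models with only $T$ fleet constraints are known, but they are tailored to a single bus and a given inflexible demand. We ask how small a linear model can be if it must represent the fleet exactly in every use. For devices available during an interval, we show that the product $NT$ can essentially be replaced by a sum. All feasible combinations of individual energies and aggregate power profile are described by $O((N+KT)\log^3T)$ variables, constraints and nonzero coefficients. The power ratings are arbitrary real numbers, and $K$ counts the binary orders of magnitude that they occupy. The bound is optimal up to logarithmic factors, including its dependence on $K$. For arbitrary availability sets and fixed energy targets, we show that the $2^T$ known inequalities can be replaced by $O(T2^{T/2})$, which is optimal up to a factor of order $T$.
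\end{abstract}

\section{Introduction and Motivations}
Electric vehicles (EVs) and other small storage devices enter a growing range of power system problems, from market clearing to network planning. These problems usually depend on a fleet only through the power it draws in each slot and the energy each device receives. For $N$ devices and $T$ slots, these are $N+T$ numbers. The standard way of stating that they are compatible, however, introduces up to $NT$ individual power levels.

Considerable effort has gone into avoiding this product. Approximate models, such as \cite{altaha}, give up part of the flexibility of the fleet. Exact feasibility conditions are given in \cite{evans} for permanently connected devices and in \cite{dispatch} for partial availability, where they amount to $2^T$ inequalities. Angeli, Dong and Strbac \cite{source} showed that $T$ of these preserve the optimum of a single-bus dispatch problem. Their selection depends on the inflexible demand, and its heuristic extension to two areas can return profiles that the fleets cannot follow.

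A related line of work keeps the whole feasible set. For fixed energy targets and interval availability, Mukhi and Abate \cite{mukhi} write it as a sum of permutahedra and obtain a model with $O(T^4)$ variables. More general devices are treated in \cite{gpoly}, through polytopes with exponentially many facets. These works leave open how small an exact model can be. In particular, does it have to account for each pair of a device and a slot?

This is a question about extended formulations \cite{yannakakis}. With full availability, the feasible energies and profiles form a weighted graphic zonotope of the complete bipartite graph on devices and slots, and the standard model has one variable per edge. Goemans \cite{goemans} used sorting networks to do much better for the permutahedron, which is the zonotope of the unweighted complete graph. Brugger \cite{brugger} notes that no improvement on the edge formulation is known for graphic zonotopes in general. We are not aware of one for fleets, even when all ratings are equal.

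In this paper we construct an exact model of size $O((N+KT)\log^3T)$ for fleets with interval availability, where $K$ is the number of ranges $[2^h,2^{h+1})$ that contain a power rating. For chargers between $2$ and $500$ kW one has $K\le8$. Each device therefore costs a polylogarithmic number of constraints, however long it stays connected. We prove that the term $KT$ cannot be avoided, up to a logarithm. Thus the cost of heterogeneity is governed by the number of orders of magnitude among the ratings, and not by the number of distinct ratings. We also determine, within a factor of order $T$, how many inequalities are needed when the availability sets and the number of devices are unrestricted.

Section \ref{sec:models} defines exact models. Sections \ref{sec:full} and \ref{sec:partial} construct them for full and partial availability, and Section \ref{sec:limits} gives the lower bounds. Section \ref{sec:areas} discusses multi-area systems and Section \ref{sec:conclusion} draws conclusions. Proofs are collected in the Appendix.

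\section{Exact fleet models for optimisation}\label{sec:models}
Let $\cT=\{1,\dots,T\}$ be the slots and $\cN=\{1,\dots,N\}$ the devices. Device $j$ has a rating $\bar P_j>0$ and an availability set $\cA_j\subseteq\cT$. A \emph{schedule} satisfies $0\le u_j(t)\le\bar P_j$ for $t\in\cA_j$ and $u_j(t)=0$ otherwise. Its energies and aggregate profile are
\[
E_j=\sum_{t\in\cT}u_j(t),\qquad d(t)=\sum_{j\in\cN}u_j(t).
\]
We denote by $\cZ$ the set of all pairs $(E,d)$ arising in this way. For given targets $0\le\bar E_j\le\bar P_j|\cA_j|$, the feasible profiles form the slice
\[
\cD=\{d:(\bar E,d)\in\cZ\}.
\]
The dispatch problem of \cite{source} is posed over $\cD$. The set $\cZ$ is needed when the energies are themselves decisions, for instance when a vehicle may postpone part of its charge to the next night.

We write $d(W)=\sum_{t\in W}d(t)$, and similarly for other vectors. By the max-flow min-cut theorem \cite{gale}, $(E,d)\in\cZ$ if and only if $d(\cT)=E(\cN)$ and
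\begin{equation}\label{cut}
d(W)\le E(J)+\sum_{j\notin J}\bar P_j|\cA_j\cap W|
\end{equation}
for all $J\subseteq\cN$ and $W\subseteq\cT$. Minimising over $J$ gives the description used in \cite{dispatch,source}:
\begin{align}
\cD&=\{d:\ d(\cT)=f(\cT),\ d(W)\le f(W)\ \forall\,W\},\label{base}\\
f(W)&=\sum_{j\in\cN}\min\{\bar P_j|\cA_j\cap W|,\bar E_j\}=\max_{d\in\cD}d(W).\label{rank}
\end{align}

An \emph{exact model} of a set is a finite system of linear equations and inequalities, possibly with auxiliary variables, whose solutions project onto that set. Its \emph{size} is the total number of variables, constraints and nonzero coefficients, right-hand sides included. A model of $\cZ$ gives one of $\cD$ by adding the equations $E_j=\bar E_j$.

A \emph{rating class} is a range $[2^h,2^{h+1})$ with $h\in\mathbb Z$, and $K$ is the number of classes containing some $\bar P_j$. Inside $O(\cdot)$, we read $\log x$ as $\max\{1,\log_2x\}$.

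\section{A near-linear model for full availability}\label{sec:full}
Throughout this section $\cA_j=\cT$ for all $j$. We need two tools. The first is Goemans' construction \cite{goemans}, which we apply to vectors ordered by a cone as well as to numbers.

\begin{lemma}\label{lem:sort}
Let $\cC$ be a convex cone with an exact model of size $s$, and write $x\preceq y$ for $y-x\in\cC$. There is a linear system $\Sort(x_1,\dots,x_n;y_1,\dots,y_n)$ of size $O(sn\log n)$ such that:

(a) every solution satisfies $\sum_{i\le|J|}y_i\preceq\sum_{j\in J}x_j$ for all $J\subseteq\{1,\dots,n\}$;

(b) the system is solvable whenever $y$ is a rearrangement of $x$ with $y_1\preceq\dots\preceq y_n$.
\end{lemma}

The second is a dual form of the reflection construction for points on a parabola \cite{reflection,cyclic}.

\begin{lemma}\label{lem:cone}
The cone $\cC_T$ of polynomials of degree at most two that are nonnegative on $\{0,1,\dots,T\}$ has an exact model of size $O(\log T)$.
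\end{lemma}

We assume $N\le T$ up to and including Lemma \ref{lem:ordered}. At a vertex of $\cZ$, the slots are ranked and device $j$ charges at full power in the best $\tau_j$ of them, for some integer $\tau_j$. The inequalities (\ref{cut}) with $|W|=b$ then involve the sums $\sum_{j\in J}\bar P_j(\tau_j-b)$. We need to bound all these sums from below with few constraints, and we shall do so by splitting the functions $\bar P_jz$ into simpler pieces.

Let $Q=(Q_1,\dots,Q_N)$ be a family of polynomials $Q_j(z)=\alpha_jz+\gamma_jz^2$. Introduce real variables $\tau_j,\sigma_j$ and put
\[
q_j(b)=\alpha_j(\tau_j-b)+\gamma_j(\sigma_j-2b\tau_j+b^2).
\]
This polynomial in $b$ has coefficients affine in the variables, and it equals $Q_j(\tau_j-b)$ when $\sigma_j=\tau_j^2$. A \emph{certificate} for $Q$ is a linear system in $\tau$, $\sigma$, $G_0,\dots,G_T$ and auxiliary variables with two properties:
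\begin{itemize}
\item[(C1)] Every solution satisfies $G_b\le\sum_{j\in J}q_j(b)$ for all $J\subseteq\cN$ and $b\in\{0,\dots,T\}$.
\item[(C2)] Every $\tau\in\{0,\dots,T\}^N$ extends to a solution with $\sigma_j=\tau_j^2$ for all $j$ and $G_b=G_b^Q$ for all $b$, where
\[
G^Q_b:=\sum_{j:\,\tau_j<b}Q_j(\tau_j-b).
\]
\end{itemize}
Certificates for several families yield one for any nonnegative combination of them: share $\tau$ and $\sigma$, and take the same combination of the variables $G_b$. The next Lemma identifies the family that we must reach.

\begin{lemma}\label{lem:reduce}
A certificate of size $s$ for $Q_j(z)=\bar P_jz$ yields an exact model of $\cZ$ of size $s+O(T\log T)$.
\end{lemma}

Our certificates rest on the following picture. Given $\tau\in\{0,\dots,T\}^N$, write the slots $1,\dots,T$ in a row and insert device $j$ after exactly $\tau_j$ slots, breaking ties by increasing index. Let $j_1,\dots,j_N$ be the devices in row order, and let $e_t=|\{j:\tau_j<t\}|$. The positions of device $j_i$ and of slot $t$ are
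\begin{equation}\label{positions}
\tau_{j_i}+i\qquad\text{and}\qquad e_t+t .
\end{equation}
Together they form a permutation of $1,\dots,N+T$, a classical fact about conjugate partitions \cite[Ch.~I, (1.7)]{macdonald}. The key observation is that the linear relaxation of this one fact accounts for all $NT$ pairs of a device and a slot.

\begin{lemma}\label{lem:unit}
Any family $Q_j(z)=\beta_jz$ with $\beta_j\in\{0,1\}$ has a certificate of size $O(T\log T)$.
\end{lemma}

This settles equal ratings. Integer ratings can be handled with one certificate per binary digit, but the size then grows with the precision of the data. To treat real ratings exactly, we sort polynomials in $b$ instead of numbers. A perturbation can then be carried through the network together with the positions (\ref{positions}).

\begin{lemma}\label{lem:ordered}
Let $H_1,\dots,H_N$ be polynomials of degree at most two that vanish at $0$. Suppose that, for some numbering of the devices,
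\[
-T^2\le H_1(z)\le\dots\le H_N(z)\le T^2
\]
for all integers $|z|\le T$, and let $C=12T^4$. Then the family $Q_j(z)=Cz+H_j(z)$ has a certificate of size $O(T\log^2T)$.
\end{lemma}

Linear perturbations $\eta_jz$, with distinct $\eta_j\in[0,1)$, do not meet this hypothesis, because their order reverses at $z=0$. However,
\begin{equation}\label{split}
\eta_jz=\eta_j\frac{z(z+1)}2-\eta_j\frac{z(z-1)}2,
\end{equation}
and both fractions are nonnegative at every integer. The two terms are therefore ordered families, under opposite numberings. We can thus treat the leading $O(\log T)$ digits of the ratings by Lemma \ref{lem:unit}, and all remaining digits at once by Lemma \ref{lem:ordered}.

\begin{theorem}\label{thm:full}
For a fleet with full availability and any $N$ and $T$, the set $\cZ$ has an exact model of size $O((N+KT)\log^2T)$. If all ratings are equal, size $O((N+T)\log T)$ suffices.
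\end{theorem}

\section{Exact models for partial availability}\label{sec:partial}
We turn to devices that are connected from an arrival time to a departure time. As in a segment tree, each window can be cut into $O(\log T)$ dyadic intervals, which it shares with other devices. Merely pooling the energy assigned to such an interval would lose the individual limits $u_j(t)\le\bar P_j$. Theorem \ref{thm:full} enforces these limits at a cost that is nearly additive in the devices and slots of the interval. This gives our main result.

\begin{theorem}\label{thm:main}
If every $\cA_j$ is an interval, then $\cZ$ and $\cD$ have exact models of size
\[
O\big((N+KT)\log^3T\big).
\]
If all ratings are equal, size $O((N+T)\log^2T)$ suffices.
\end{theorem}

The construction is explicit, and the targets enter only through the equations $E_j=\bar E_j$. Vehicles that connect several times are covered by treating each session as a device, so that $N$ becomes the number of sessions. Since the state of charge is monotone within a session, battery limits and the consumption of intervening trips are linear constraints on the session energies.

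When availability is arbitrary and the fleet is very large, a description independent of $N$ is preferable. Here too the known one, (\ref{base}), has far more inequalities than necessary. Partition $\cT$ into $\cT_1$ and $\cT_2$ with $|\cT_2|=m\ge1$, and write $f(X\mid U)=f(X\cup U)-f(U)$, omitting braces around single slots. Consider the directed graph on the subsets of $\cT_2$ with arcs $U\to U\cup\{s\}$, $s\in\cT_2\setminus U$. Let the variables $\phi(U,s)\ge0$ form a unit flow from $\emptyset$ to $\cT_2$. For all $V\subseteq\cT_1$ and $s\in\cT_2$, impose
\begin{subequations}\label{half}
\begin{align}
&\xi_{V,s}\ge d(s)-\sum_{U\subseteq\cT_2\setminus\{s\}}\phi(U,s)f(s\mid V\cup U),\label{halfa}\\
&\xi_{V,s}\ge0,\qquad d(V)+\sum_{r\in\cT_2}\xi_{V,r}\le f(V),\label{halfb}\\
&d(\cT)=f(\cT).
\end{align}
\end{subequations}
The flow represents a ranking of the slots in $\cT_2$, so that only subsets of $\cT_1$ need constraints of their own.

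\begin{theorem}\label{thm:half}
For any fleet, the flow constraints and (\ref{half}) form an exact model of $\cD$ with $m2^{m-1}+(2m+1)2^{T-m}$ inequalities. For $m=\lceil T/2\rceil$ this number is $O(T2^{T/2})$.
\end{theorem}

Hrube\v{s} and Talebanfard \cite{hrubes} also split the coordinates in half, to build polytopes with lifts of $O(2^{n/2})$ facets that contain a prescribed subset of $\{0,1\}^n$ and no other Boolean point. Their polytopes need only be correct at Boolean points, whereas (\ref{half}) reproduces the whole of $\cD$, which may have $T!$ vertices.

\section{Limits to the savings in computation}\label{sec:limits}
We next show that these constructions leave little room for improvement in the worst case. Each bound applies even to a model designed for the one fleet in question, with arbitrary real coefficients.

\begin{theorem}\label{thm:lower}
Let $T\ge2$.

(a) For all $1\le K\le N$, there is a fully available fleet with $N$ devices and $K$ rating classes for which every exact model of $\cZ$ has at least
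\[
\max\Big\{N+T,\ \frac{KT}{2\log_2(4KT)}\Big\}-1
\]
inequalities.

(b) For all $N\le\binom{T+1}3$, there is a fleet with $N$ devices, unit ratings and interval availability for which every exact model of $\cD$ has size at least $N+T$.

(c) There is a fleet with unit ratings for which every exact model of $\cD$ has at least $2^{T/2}-T$ inequalities, and at least $2^T-1$ nonzero coefficients.
\end{theorem}

Taking $K=N$ in (a) shows that the standard model is nearly optimal when the ratings are extremely far apart. Its proof exploits this separation of scales, in the spirit of Shitov's tropical bounds \cite{shitov}. Parts (b) and (c) use the transcendence degree argument of \cite{polygons}, a relative of the counting argument in \cite{rothvoss}.

For fixed targets and interval availability, $\cD$ is a sum of $O(T^2)$ permutahedra \cite{mukhi}. Applying \cite{goemans} to each gives size $O(T^3\log T)$. Combined with Theorems \ref{thm:main} and \ref{thm:lower}(b), this shows that for bounded $K$ the worst-case size of a smallest model of $\cD$ is $T+\min\{N,T^3\}$, up to logarithmic factors. Table \ref{tab} summarises the bounds.

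\begin{table*}[t]
\centering
\caption{Orders of growth of exact models}\label{tab}
\begin{tabular}{llccc}
\toprule
Set and availability & Measure & From earlier work & This paper & Lower bound\\
\midrule
$\cZ$, intervals & size & $NT$ & $(N+KT)\log^3T$ & $N+T+KT/\log(KT)$\\
$\cD$, intervals, bounded $K$, $N\le\binom{T+1}{3}$ & size & $\min\{NT,T^3\log T\}$ & $(N+T)\log^3T$ & $N+T$\\
$\cD$, arbitrary sets, unrestricted $N$ & inequalities & $2^T$ & $T2^{T/2}$ & $2^{T/2}$\\
\bottomrule
\end{tabular}
\end{table*}

These results concern the size of models, and we make no claim about solver times. The constants in Theorem \ref{thm:main} are large, so no saving should be expected on a $24$-slot horizon. Batcher's sorting networks \cite{batcher} reduce the constants at the cost of one more logarithm. Theorem \ref{thm:half}, with $T=24$ and $m=13$, replaces about $1.7\times10^7$ inequalities by $108\,544$. Its constraints are dense, however, as part (c) shows they must sometimes be.

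\section{Multi-area systems}\label{sec:areas}
Consider a set $\mathcal I$ of areas, each with its own fleet with interval availability. Let $N$ be the total number of devices, and suppose that each area has at most $K$ rating classes. In the two-area problem of \cite{source}, the schedules enter only through the energy targets and the balance equations
\[
g_1+p=D^I_1+d_1,\qquad g_2-p=D^I_2+d_2 .
\]
Here $g_i$ is generation, $D_i^I$ is inflexible demand, $d_i$ is the profile of fleet $i$, and the line flow satisfies $|p(t)|\le\bar p$.

Replacing each fleet by the model of Theorem \ref{thm:main} leaves the feasible set of all remaining variables unchanged. The optimum is therefore preserved for every demand and line capacity, including partial congestion, where the selections of \cite{source} leave a gap. The same holds for any number of areas, and in the presence of ramp limits or binary commitment variables. The fleets contribute a total size $O((N+|\mathcal I|KT)\log^3T)$. Individual schedules are recovered afterwards by one maximum flow computation per area.

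\section{Conclusion}\label{sec:conclusion}
An exact model of a charging fleet need not contain a variable for each device and slot. For interval availability, the worst-case size needed to describe energies and aggregate power together is $N+KT$, up to logarithmic factors. For fixed targets, arbitrary availability and any number of devices, the worst-case number of inequalities is $2^{T/2}$, up to a factor of order $T$. Our proof that $K$ matters uses variable energies. We have not determined whether the dependence on $K$ can be removed from Theorem \ref{thm:main} when the targets are fixed.

\appendix[Technical Proofs]

\subsection{Proof of Lemma \ref{lem:sort}}
Take a sorting network with $O(n\log n)$ comparators \cite{aks}, with inputs $x$, outputs $y$ and a vector variable on each wire. For a comparator with inputs $p,q$, low output $p'$ and high output $q'$, impose
\[
p'+q'=p+q,\qquad p'\preceq p,\qquad p'\preceq q .
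\]
For (a), mark the inputs in $J$ and follow the marks through the network. A comparator with one marked input marks its low output, and one with two marked inputs marks both outputs. The sum of the marked values can only decrease with respect to $\preceq$. The marks move like the zeros of a binary input, so they end on the first $|J|$ outputs.

For (b), label each input by its position in $y$ and route the values as the network routes the labels. All constraints then hold.

\subsection{Proof of Lemma \ref{lem:cone}}
The cone $\cC_0$ is given by $q(0)\ge0$. For $T\ge1$, we claim that $q\in\cC_T$ if and only if there are $p\in\cC_{\lfloor T/2\rfloor}$ and $\lambda,\mu\ge0$ satisfying the polynomial identities
\begin{align*}
q(b)&=p(b)+\lambda(T-2b),\\
q(T-b)&=p(b)+\mu(T-2b).
\end{align*}
These identities make $q(b)$ and $q(T-b)$ nonnegative for $b=0,\dots,\lfloor T/2\rfloor$, which proves sufficiency.

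Conversely, let $q(b)=\alpha+\beta b+\gamma b^2$ belong to $\cC_T$. Then $q(T-b)-q(b)=\kappa(T-2b)$, where $\kappa=\beta+\gamma T$. If $\kappa\ge0$, take $p=q$ and $(\lambda,\mu)=(0,\kappa)$. Otherwise take $p(b)=q(T-b)$ and $(\lambda,\mu)=(-\kappa,0)$. Each halving of $T$ adds a constant to the size.

\subsection{Proof of Lemma \ref{lem:reduce}}
Add to the certificate the equations
\begin{gather*}
E_j=\bar P_j\tau_j,\qquad G_0=0,\qquad d(\cT)=E(\cN),\\
s_t=G_t-G_{t-1}+\bar P(\cN)\qquad(t\in\cT),
\end{gather*}
and the scalar system $\Sort(-d;-s)$. For any solution, any $J$ and any $W$ of cardinality $b$, Lemma \ref{lem:sort}(a) and (C1) give
\[
d(W)\le\sum_{t\le b}s_t=G_b+b\bar P(\cN)\le E(J)+b\bar P(\cN\setminus J).
\]
This is (\ref{cut}), so $(E,d)\in\cZ$.

Conversely, a functional $\sum_ja_jE_j+\sum_tc_td(t)$ is maximised over $\cZ$ by setting $u_j(t)=\bar P_j$ if $a_j+c_t>0$, and $u_j(t)=0$ otherwise. Hence every vertex of $\cZ$ has $E_j=\bar P_j\tau_j$ for some $\tau\in\{0,\dots,T\}^N$, with $d$ a rearrangement of the nonincreasing sequence $\sum_{j:\tau_j\ge t}\bar P_j$. In the solution provided by (C2),
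\[
G_t-G_{t-1}=-\sum_{j:\,\tau_j<t}\bar P_j ,
\]
so $s$ is this sequence. By Lemma \ref{lem:sort}(b), the vertex extends to a solution. By convexity, so does every point of $\cZ$.

\subsection{Proof of Lemma \ref{lem:unit}}
Devices with $\beta_j=0$ contribute to neither (C1) nor $G^Q$, so we may assume that all $\beta_j=1$. With new variables $\tilde\tau_i$ and $e_t$, impose $G_0=0$, $G_t=G_{t-1}-e_t$ and the scalar systems
\begin{gather*}
\Sort(\tau;\tilde\tau),\\
\Sort\big((\tilde\tau_i+i)_{i\le N},(e_t+t)_{t\le T};\,1,\dots,N+T\big).
\end{gather*}
Property (C2) follows from (\ref{positions}) and Lemma \ref{lem:sort}(b), on taking $\tilde\tau_i=\tau_{j_i}$ and $e_t=|\{j:\tau_j<t\}|$.

For (C1), let $a=|J|$ and note that
\begin{equation}\label{triangle}
\sum_{l\le a+b}l=\sum_{i\le a}i+\sum_{t\le b}t+ab .
\end{equation}
Apply Lemma \ref{lem:sort}(a) to the first $a$ device entries and the first $b$ slot entries of the second system. By (\ref{triangle}), this gives $\sum_{i\le a}\tilde\tau_i-G_b\ge ab$. The first system gives $\tau(J)\ge\sum_{i\le a}\tilde\tau_i$. Hence $\sum_{j\in J}(\tau_j-b)\ge G_b$.

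\subsection{Proof of Lemma \ref{lem:ordered}}
Put $L=2T^3$. In this proof the sorted objects are polynomials in $b$ of degree at most two, ordered by $\cC_T$. Impose $G_0=0$ and $\Sort(q;\tilde q)$, and define
\begin{align*}
x_i(b)&=\tilde q_i(b)+C(b+i),\\
w_t(b)&=G_{t-1}-G_t+Ct+L(2t-1-2b)
\end{align*}
for $i\le N$ and $t\le T$. Impose further $\Sort(x,w;y_1,\dots,y_{N+T})$ and $Y_k\in\cC_T$ for $k=0,\dots,N+T$, where
\[
Y_0(b)=Lb^2,\qquad Y_k(b)=Y_{k-1}(b)+y_k(b)-Ck .
\]
By Lemmas \ref{lem:sort} and \ref{lem:cone}, the size is $O(T\log^2T)$. We shall use the identity
\begin{equation}\label{square}
\sum_{t\le c}(2t-1-2b)=(c-b)^2-b^2 .
\end{equation}

\emph{Property (C1).} Fix $J$ and $b$, and let $a=|J|$ and $k=a+b$. By Lemma \ref{lem:sort}(a), evaluated at $b$, followed by (\ref{triangle}) and (\ref{square}),
\begin{align*}
0\le Y_k(b)&\le\sum_{i\le a}x_i(b)+\sum_{t\le b}w_t(b)-C\sum_{l\le k}l+Lb^2\\
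&=\sum_{i\le a}\tilde q_i(b)-G_b\ \le\ \sum_{j\in J}q_j(b)-G_b .
\end{align*}

\emph{Property (C2).} Number the devices as in the hypothesis. Fix $\tau\in\{0,\dots,T\}^N$, set $\sigma_j=\tau_j^2$ and $G=G^Q$, and form the row described before (\ref{positions}). Take $\tilde q_i=q_{j_i}$. These polynomials are increasing with respect to $\preceq$. For equal values of $\tau$ this follows from the ordering of the $H_j$, and for different values it follows from $C\ge2T^2$.

Since $G^Q_t=-C\sum_{r\le t}e_r+G_t^H$, we have
\begin{align*}
x_i(b)&=C(\tau_{j_i}+i)+H_{j_i}(\tau_{j_i}-b),\\
w_t(b)&=C(e_t+t)+G^H_{t-1}-G^H_t+L(2t-1-2b).
\end{align*}
Here $|G_t^H|\le NT^2\le T^3$. For $b\in\{0,\dots,T\}$, each entry therefore differs from $C$ times its position in the row by at most $2T^3+2TL\le C/2$. Listing the entries in row order gives $y_1\preceq\dots\preceq y_{N+T}$. Both sorting systems are thus solvable.

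It remains to check that $Y_k\in\cC_T$. Suppose that the first $k$ items of the row are the devices $j_1,\dots,j_a$ and the slots $1,\dots,c$. By (\ref{square}) and $G_0^H=0$,
\[
Y_k(b)=\sum_{i\le a}H_{j_i}(\tau_{j_i}-b)-G^H_c+L(c-b)^2 .
\]
These $a$ devices include all those with $\tau_j<c$, and the others among them have $\tau_j=c$. Since $H_j(0)=0$, we obtain $Y_k(c)=0$. For every other $b\in\{0,\dots,T\}$, we have $Y_k(b)\ge L-2T^3=0$.

\subsection{Proof of Theorem \ref{thm:full}}
Suppose first that $N\le T$ and $K=1$. With $C=12T^4$, choose $\lambda>0$ such that all $\lambda\bar P_j$ lie in $[2C,4C)$. Write
\[
\lambda\bar P_j=2C+\eta_j+\sum_\ell2^\ell\beta_{j\ell},
\]
where $\eta_j\in[0,1)$, $\beta_{j\ell}\in\{0,1\}$ and $0\le\ell\le\log_2(2C)$. By (\ref{split}),
\begin{align*}
\lambda\bar P_jz={}&\Big(Cz+\eta_j\frac{z(z+1)}2\Big)+\Big(Cz-\eta_j\frac{z(z-1)}2\Big)\\
&+\sum_\ell2^\ell\beta_{j\ell}z .
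\end{align*}
For integers $|z|\le T$ we have $0\le z(z\pm1)/2\le T^2$. Lemma \ref{lem:ordered} therefore applies to the first family with the devices numbered by increasing $\eta_j$, and to the second with the reverse numbering. Lemma \ref{lem:unit} applies to each of the $O(\log T)$ families $(\beta_{j\ell}z)_j$. Combining the certificates and using Lemma \ref{lem:reduce} gives a model of size $O(T\log^2T)$. For equal ratings, a single use of Lemma \ref{lem:unit} gives size $O(T\log T)$.

In general, partition the fleet into at most $N/T+K$ groups, each with at most $T$ devices from one rating class. Model each group separately, and let $d$ be the sum of the group profiles.

\subsection{Proof of Theorem \ref{thm:main}}
A dyadic interval is a set $\{i2^\ell+1,\dots,(i+1)2^\ell\}\subseteq\cT$ with integers $i,\ell\ge0$. Each $\cA_j$ is the disjoint union of its maximal dyadic subintervals, of which there are at most two of each length. Let $\cN_I$ be the set of devices whose decomposition contains $I$. Then
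\[
\sum_I|\cN_I|\le2N\log_2(2T),\qquad\sum_I|I|\le T\log_2(2T).
\]
For each $I$ with $\cN_I\ne\emptyset$, apply Theorem \ref{thm:full} to the fleet $\cN_I$ on the horizon $I$, with variables $(E^I,d^I)$. Summing over these intervals, impose
\[
E_j=\sum_{I:\,j\in\cN_I}E^I_j,\qquad d(t)=\sum_{I\ni t}d^I(t).
\]
The sets $\cN_I\times I$ partition the pairs $(j,t)$ with $t\in\cA_j$. A schedule of the fleet is therefore the same as an independent choice of a schedule for each $I$, and the model is exact. Summing the sizes $O((|\cN_I|+K|I|)\log^2T)$ gives the first bound. The second follows in the same way.

\subsection{Proof of Theorem \ref{thm:half}}
The graph has $m2^{m-1}$ arcs, and each $V$ contributes $2m+1$ inequalities. The function $f$ is submodular, since each term of (\ref{rank}) is a concave function of $|\cA_j\cap W|$.

Consider a solution, and sets $V\subseteq\cT_1$ and $V'\subseteq\cT_2$. The flow is a convex combination of paths, each of which orders $\cT_2$. If $U_s$ is the set of predecessors of $s$ on one path, submodularity gives
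\begin{align*}
\sum_{s\in V'}f(s\mid V\cup U_s)&\le\sum_{s\in V'}f\big(s\mid V\cup(U_s\cap V')\big)\\
&=f(V'\mid V).
\end{align*}
Averaging over the paths and using (\ref{half}), we obtain
\[
d(V\cup V')\le d(V)+\sum_{s\in V'}\xi_{V,s}+f(V'\mid V)\le f(V\cup V').
\]
Hence $d\in\cD$ by (\ref{base}).

Conversely, by Edmonds' theorem \cite{edmonds}, each vertex of (\ref{base}) has the form $d(t)=f(t\mid B_t)$, where $B_t$ is the set of predecessors of $t$ in some ordering of $\cT$. Let $\phi$ be the path with $U_s=B_s\cap\cT_2$. For fixed $V\subseteq\cT_1$, put
\begin{align*}
\delta_t&=f(V\mid B_t)-f(V\mid B_t\cup\{t\})\\
&=d(t)-f(t\mid V\cup B_t).
\end{align*}
The first expression telescopes, so $\sum_{t\in\cT}\delta_t=f(V)$. The second shows that $\delta_t=d(t)$ for $t\in V$ and, by submodularity, that $\delta_t\ge0$ for $t\notin V$. It also gives $\delta_s\ge d(s)-f(s\mid V\cup U_s)$ for $s\in\cT_2$. Thus $\xi_{V,s}=\delta_s$ satisfies (\ref{halfa}) and (\ref{halfb}). Every vertex, and hence every point of $\cD$, extends to a solution.

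\subsection{Proof of Theorem \ref{thm:lower}}
We use three standard facts about an exact model, with $R$ inequalities, of a nonempty polytope.

(F1) The polytope can be written as $\{Mv+c:Av+a\ge0\}$, where $A$ has $R$ rows and at most $R$ columns. Indeed, a direction that preserves the equations and all $R$ slacks can be followed indefinitely, so it cannot change the projected point. That point is therefore an affine function of the slacks.

(F2) By Farkas' lemma, the slack of any valid inequality equals, on the solution set, a nonnegative constant plus a nonnegative combination of the $R$ slacks \cite{yannakakis}.

(F3) The maximum of a rational linear functional over the polytope lies in the field generated over $\mathbb Q$ by the coefficients of the model.

\emph{Part (a).} Let $\varepsilon=1/(5K^2T^3)$. Take $\bar P_j=\varepsilon^j$ for $j\le K$ and $\bar P_j=\varepsilon$ for $j>K$. These ratings occupy $K$ classes. The set $\cZ$ has dimension $N+T-1$, so $R\ge N+T-1$ by (F1). For the other bound we may assume $R+1\le KT$.

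For $\tau\in\{0,\dots,T\}^K$, let each device $j\le K$ charge at full power in slots $1,\dots,\tau_j$, and leave the others idle. For $y\in\{0,1\}^K$ and $b\in\cT$, consider (\ref{cut}) with $W=\{1,\dots,b\}$ and $\cN\setminus J=\{j\le K:y_j=0\}$. Writing $x_+=\max\{x,0\}$, its slack at this schedule is
\[
S(\tau;y,b)=\sum_{j:\,y_j=1}\bar P_j(\tau_j-b)_++\sum_{j:\,y_j=0}\bar P_j(b-\tau_j)_+ .
\]
By (F2), there are nonnegative functions $\alpha_r,\beta_r$ with
\[
S(\tau;y,b)=\sum_{r=0}^R\alpha_r(\tau)\beta_r(y,b).
\]

Call $\omega=(y,j,b)$ a \emph{triple} if $y_j=0$. Define $\tau^\omega$ by $\tau^\omega_j=b-1$ and $\tau_i^\omega=T(1-y_i)$ for $i\ne j$. For a second triple $\omega'=(y',j',b')$, put $S(\omega,\omega')=S(\tau^\omega;y',b')$. Then $S(\omega,\omega)=\bar P_j$. We can therefore give $\omega$ a colour $r$ for which $\alpha_r(\tau^\omega)\beta_r(y,b)\ge\bar P_j/(KT)$. Triples of the same colour satisfy
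\begin{equation}\label{cross}
S(\omega,\omega')\,S(\omega',\omega)\ge\frac{\bar P_j\bar P_{j'}}{(KT)^2}.
\end{equation}
This has two consequences for such triples.

(i) If $y=y'$, then $b=b'$. Otherwise, say $b'<b$, we would have $S(\omega,\omega')=0$.

(ii) If $b=b'$, $j<j'$ and $y_i=y'_i$ for all $i<j'$, then $y_{j'}=0$. To see this, note that the devices after $i$ contribute at most $2T\varepsilon\bar P_i\le\bar P_i$ to any value of $S$. If $y_{j'}=1$, then devices $1,\dots,j'$ contribute nothing to $S(\omega',\omega)$, so $S(\omega',\omega)\le2T\varepsilon\bar P_{j'}$. Devices $1,\dots,j$ contribute exactly $\bar P_j$ to $S(\omega,\omega')$, so $S(\omega,\omega')\le2\bar P_j$. Since $4T\varepsilon<(KT)^{-2}$, this contradicts (\ref{cross}).

Now fix a colour, draw $y$ uniformly at random, and let $X$ be the number of triples of this colour with first entry $y$. Call position $i$ \emph{$b$-marked} if some triple $(y',i,b)$ of this colour has $y'$ agreeing with $y$ before position $i$. This event depends only on $y_1,\dots,y_{i-1}$.

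Suppose that $X\ge k\ge1$, and let $(y,j,b)$ be a counted triple with smallest $j$. By (i), at least $k$ positions $i\ge j$ are $b$-marked. By (ii) and $y_j=0$, we have $y_i=0$ at all $b$-marked positions $i\ge j$. For fixed $(j,b)$, revealing the bits in order shows that these two conditions hold together with probability at most $2^{-k}$. A union bound gives $\Pr(X\ge k)\le KT2^{-k}$, and so
\[
\mathbb E X\le\sum_{k\ge1}\min\{1,KT2^{-k}\}\le\log_2(4KT).
\]
Over all colours, the expected number of triples with first entry $y$ is $KT/2$. Hence $(R+1)\log_2(4KT)\ge KT/2$.

\emph{Part (b).} There are $\binom{T+1}3$ pairs $(\cA,k)$ with $\cA$ an interval and $2\le k\le|\cA|$. Choose $N$ distinct pairs $(\cA_j,k_j)$. Set $\bar P_j=1$ and $\bar E_j=k_j-1+\theta_j$, where the $\theta_j\in(0,1)$ are algebraically independent over $\mathbb Q$. Then $f(W)$ is an integer plus $\sum_j\theta_j\chi_j(W)$, where $\chi_j(W)$ is the indicator of $|\cA_j\cap W|\ge k_j$.

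The functions $\chi_j$ are linearly independent. Indeed, among the indices occurring in a nontrivial combination, choose $j$ with $k_j$ minimal and, subject to this, with $\cA_j$ longest. Let $W\subseteq\cA_j$ have $k_j$ elements, including both endpoints. If $i$ occurs and $\chi_i(W)=1$, then $k_i=k_j$ and $\cA_i\supseteq\cA_j$, so $i=j$. The combination is therefore nonzero at $W$.

It follows that every $\theta_j$ lies in the field generated by the values of $f$. By (\ref{rank}) and (F3), the coefficients of any exact model generate a field of transcendence degree at least $N$. The model thus has at least $N$ nonzero coefficients, in addition to its $T$ variables $d(t)$.

\emph{Part (c).} Take one device of unit rating for each nonempty $\cA\subseteq\cT$, with algebraically independent targets $\theta_\cA\in(0,1)$. Then
\[
f(\cT)-f(\cT\setminus U)=\sum_{\emptyset\ne\cA\subseteq U}\theta_\cA ,
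\]
so M\"obius inversion recovers the targets from $f$. As in (b), every exact model has at least $2^T-1$ nonzero coefficients. Applying (F3) to the description in (F1), whose data $M,c,A,a$ have at most $(R+T)(R+1)$ entries, gives $(R+T)(R+1)\ge2^T-1$. Since $T\ge2$, this implies $(R+T)^2\ge2^T$.

\end{document}
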